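\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm,parskip}

\theoremstyle{definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Definition}{Definition}

\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiter\ip{\langle}{\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PM}{\mathbb{P}}
\newcommand{\Real}{\mathbb{R}}

\begin{document}

\title{A Short Convergence Proof for\\ Constant Time EXPected Similarity Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
\emph{EXPected Similarity Estimation} (EXPoSE) detects anomalies with the kernel mean embedding of the normal data. Schneider, Ertel and Palm estimate this embedding by projected stochastic gradient descent. Their main theorem bounds the mean squared error of the $t$-th iterate by $M^2/t$. In this work we prove the bound in a few lines, with the same constant and in any dimension, from two applications of the bias--variance identity. The assumption that the stochastic gradient has second moment at most $M^2$ is needed only at step $t$. We also show that this assumption does not follow from the bound $M^2$ on the kernel, as was claimed, and that the theorem is false without it. For the model returned \emph{after} $t$ updates the kernel bound does suffice, and $M^2/t$ is then sharp.

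\section{Introduction}

The EXPoSE anomaly detector \cite{SER16} rates a query point $y$ by
\begin{align*}
\eta(y)=\ip{\phi(y),\mu},
\end{align*}
where $\phi$ is the feature map of a kernel and $\mu$ is its mean under the distribution of normal data. Schneider, Ertel and Palm \cite{SEP15} approximate $\mu$ by stochastic gradient iterates $w_1,w_2,\dotsc$, at the cost of one sample per update. Their main result \cite[Theorem~1]{SEP15} is
\begin{align}\label{eq:claim}
\E\norm{w_t-\mu}^2\le \frac{M^2}{t}\qquad(t\ge1),
\end{align}
so the training time for a given accuracy is unaffected by the size of the dataset.

Their proof verifies strong convexity, imports a convergence theorem for $\Real^d$ from \cite{NJLS09}, and estimates the initial error. One may ask how much of this is needed, and it turns out that none of it is. If the error is multiplied by the number of samples seen so far, it starts at zero, and each update raises its second moment by at most the variance of one sample.

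\subsection{Contributions \& Related Work}

The letter $M$ has two roles in \cite{SEP15}. In Section~3.1 of that paper $M^2$ bounds the second moment of the stochastic gradient, and the proof of \eqref{eq:claim} rests on this. In Section~4 it bounds the kernel, and the gradient bound is asserted to follow. That implication is incorrect, so we settle both readings.
\begin{itemize}
\item Under the gradient bound we prove \eqref{eq:claim} exactly as stated, for every $t$, every starting point and every closed convex constraint set containing $\mu$ (Theorem~\ref{thm:w}).
\item Under the kernel bound alone \eqref{eq:claim} is false (Section~\ref{sec:examples}). Theorem~\ref{thm:w} gives the sharp replacement, in which $w_t$ becomes $w_{t+1}$. This is the iterate that the algorithm of \cite{SEP15} returns after $t$ updates, so its constant time guarantee stands.
\end{itemize}

The ingredients are classical. The analysis of projected stochastic approximation \cite{RM51} through the expected squared distance to the optimum can be found in \cite{NJLS09} and, for Hilbert spaces, in \cite[Lemma~1]{RSS12}. Bach and Moulines \cite{BM11} work with the noise at the optimum in place of a uniform gradient bound. Lacoste-Julien, Schmidt and Bach \cite{LSB12} weight the one-step inequality so that it telescopes. Without projection the iteration is the familiar running mean \cite[Section~2.4]{TC23}, whose risk is computed for instance in \cite[Section~2.1]{MSFGS16}.

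The first half of our proof is the textbook argument that variances of independent variables add, with a projection inserted after each term. The second half, which passes from the variance bound to \eqref{eq:claim} in one line, and the correction to \cite{SEP15} are the parts we have not seen elsewhere. Section~\ref{sec:discussion} compares the proofs.

\section{Problem Description}

Let $X$ be a random variable in $\mathcal{X}$ with distribution $\PM$. Let $k$ be a kernel on $\mathcal{X}$ with reproducing kernel Hilbert space $\mathcal{H}$ and feature map $\phi(x)=k(x,\cdot)$. We take $\phi$ to be strongly measurable, so that it can be integrated, and assume the \emph{kernel bound}
\begin{align*}
\norm{\phi(x)}^2=k(x,x)\le M^2\qquad(x\in\mathcal{X}).
\end{align*}

\begin{Definition}
The \emph{kernel mean} and the \emph{variance} of $\PM$ are
\begin{align*}
\mu=\E\,\phi(X)\qquad\text{and}\qquad\sigma^2=\E\norm{\phi(X)-\mu}^2 .
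\end{align*}
\end{Definition}

The only probabilistic tool in the main proof is the bias--variance identity.

\begin{Proposition}\label{prop:bv}
If $u$ is a square integrable random element of $\mathcal{H}$ that is independent of $X$, then
\begin{align*}
\E\norm{u+\phi(X)-\mu}^2=\E\norm{u}^2+\sigma^2 .
\end{align*}
\end{Proposition}
\begin{proof}
Expand the square. The term $\E\ip{u,\phi(X)-\mu}$ vanishes on integrating over $X$ first.
\end{proof}

The choice $u=\mu$ gives
\begin{align}\label{eq:var}
\norm{\mu}^2+\sigma^2=\E\,k(X,X)\le M^2 .
\end{align}

\section{Stochastic Optimization}

The objective of \cite{SEP15} is $F(w)=\E\big[\tfrac12\norm{w}^2-\ip{\phi(X),w}\big]$. Completing the square shows that
\begin{align}\label{eq:F}
F(w)-F(\mu)=\tfrac12\norm{w-\mu}^2 ,
\end{align}
so $\mu$ is its unique minimizer.

\subsection{Stochastic Approximation}

Let $H\subseteq\mathcal{H}$ be a closed convex set containing $\mu$, and let $\Pi_H$ be the nearest point map onto $H$. By \eqref{eq:var} one such set is the ball of radius $M$ about the origin, which is the choice in \cite[Algorithm~1]{SEP15}.\footnote{The projection onto this ball divides $w$ by $\max\{1,\norm{w}/M\}$. The cited algorithm prints $M\norm{w}$ for $\norm{w}/M$. The two agree for the Gaussian kernel, where $M=1$.}
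Fix $w_1\in H$, take independent samples $X_1,X_2,\dotsc$ from $\PM$, and put
\begin{align}\label{eq:sgd}
g_t=w_t-\phi(X_t),\qquad w_{t+1}=\Pi_H\Big(w_t-\frac{g_t}{t}\Big).
\end{align}
The step size $1/t$ is that of both the proof and the algorithm in \cite{SEP15}.

Projection onto a closed convex set is nonexpansive, and $\Pi_H(\mu)=\mu$. Hence
\begin{align}\label{eq:proj}
\norm{\Pi_H(v)-\mu}\le\norm{v-\mu}\qquad(v\in\mathcal{H}).
\end{align}
We use nothing else about $H$. Convexity is not listed in \cite{SEP15}, but nonexpansiveness and $\mu\in H$ are both relied on there, so \eqref{eq:proj} is no additional restriction. Each $w_t$ is a bounded function of $X_1,\dotsc,X_{t-1}$, and is therefore square integrable and independent of $X_t$.

\section{Stochastic Optimization of EXPoSE}

We can now prove the main theorem. Write $e_t=\E\norm{w_t-\mu}^2$.

\begin{Theorem}\label{thm:w}
For every $t\ge1$ the iterates \eqref{eq:sgd} satisfy
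\begin{align*}
\text{(a)}\quad e_{t+1}\le\frac{\sigma^2}{t}
\qquad\text{and}\qquad
\text{(b)}\quad e_t\le\frac{\E\norm{g_t}^2}{t}.
\end{align*}
In particular $e_{t+1}\le M^2/t$ always holds, and $e_t\le M^2/t$ holds under the \emph{gradient bound} $\E\norm{g_t}^2\le M^2$.
\end{Theorem}
\begin{proof}
Let $z_t=(t-1)(w_t-\mu)$, so that $t\,(w_t-g_t/t-\mu)=z_t+\phi(X_t)-\mu$. By \eqref{eq:proj} and Proposition~\ref{prop:bv},
\begin{align}\label{eq:step}
\E\norm{z_{t+1}}^2\le\E\norm{z_t+\phi(X_t)-\mu}^2=\E\norm{z_t}^2+\sigma^2 .
\end{align}
Since $z_1=0$, we get $t^2e_{t+1}=\E\norm{z_{t+1}}^2\le t\sigma^2$, which is (a).

Thus $(t-1)e_t\le\sigma^2$, the case $t=1$ being trivial. Add $e_t$ to both sides and apply Proposition~\ref{prop:bv} with $u=\mu-w_t$:
\begin{align*}
t\,e_t\le e_t+\sigma^2=\E\norm{\phi(X_t)-w_t}^2=\E\norm{g_t}^2 .
\end{align*}
This is (b). Finally, $\sigma^2\le M^2$ by \eqref{eq:var}.
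\end{proof}

The bound on the objective \cite[Theorem~2]{SEP15} is the same statement in other units.

\begin{Theorem}\label{thm:f}
For every $t\ge1$ we have $\E[F(w_{t+1})-F(\mu)]\le M^2/(2t)$. Under the gradient bound we also have $\E[F(w_t)-F(\mu)]\le M^2/(2t)$.
\end{Theorem}
\begin{proof}
By \eqref{eq:F} the left-hand sides equal $e_{t+1}/2$ and $e_t/2$.
\end{proof}

This completes the proof of both theorems of \cite{SEP15}. The rest of the paper concerns consequences and sharpness.

\subsection{Convergence of EXPoSE}

After $T$ updates the model is $w_{T+1}$. Combining Theorem~\ref{thm:w}(a) with the Cauchy--Schwarz inequality and with Markov's inequality, respectively, gives
\begin{align*}
\E\big|\ip{\phi(y),w_{T+1}}-\eta(y)\big|^2\le k(y,y)\,\frac{M^2}{T},
\qquad
\Pr\big(\norm{w_{T+1}-\mu}\ge\epsilon\big)\le\frac{M^2}{T\epsilon^2}
\end{align*}
for all $y\in\mathcal{X}$ and $\epsilon>0$. So $\lceil M^2/(\delta\epsilon^2)\rceil$ independent samples bring the model within $\epsilon$ of $\mu$ with probability at least $1-\delta$, however many more are available.

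\subsection{Regularization}

To keep the index in \eqref{eq:claim} without assuming a gradient bound, it is enough to shorten the steps slightly.

\begin{Proposition}
Let $w_1=0\in H$ and replace the step size $1/t$ in \eqref{eq:sgd} by $1/(t+1)$. Then the kernel bound implies $e_t\le M^2/t$ for all $t\ge1$.
\end{Proposition}
\begin{proof}
Now let $z_t=t(w_t-\mu)$. Then $(t+1)\big(w_t-g_t/(t+1)-\mu\big)=z_t+\phi(X_t)-\mu$, so \eqref{eq:step} holds again. Since $z_1=-\mu$, we obtain $t^2e_t\le\norm{\mu}^2+(t-1)\sigma^2\le tM^2$ from \eqref{eq:var}.
\end{proof}

On the ball this variant computes $w_t=\frac1t\sum_{i<t}\phi(X_i)$, a kernel mean shrinkage estimator in the sense of \cite{MSFGS16}.

\section{Evaluation of the Bounds}

We return to the step size $1/t$. On the ball, Theorem~\ref{thm:w} gives the error exactly.

\begin{Proposition}\label{prop:exact}
Suppose that $\phi(X)\in H$ almost surely, as is the case for the ball of radius $M$. Then
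\begin{align*}
e_t=\frac{\sigma^2}{t-1}=\frac{\E\norm{g_t}^2}{t}\qquad(t\ge2).
\end{align*}
For each $t\ge2$, inequality \eqref{eq:claim} is therefore equivalent to the gradient bound at step $t$.
\end{Proposition}
\begin{proof}
The point $w_t-g_t/t=(1-\frac1t)w_t+\frac1t\phi(X_t)$ lies in $H$ by convexity, so the projection does not move it. Thus \eqref{eq:step} is an equality, and so are (a) for $t\ge1$ and (b) for $t\ge2$.
\end{proof}

\subsection{Examples}\label{sec:examples}

\begin{itemize}
\item \emph{The kernel bound does not imply \eqref{eq:claim}.} Let $X$ be uniform on $\mathcal{X}=\{-1,1\}$ and $k(x,y)=xy$. Then $\mathcal{H}\cong\Real$, $\phi(x)=x$, $\mu=0$ and $\sigma^2=1$. With $M=1$ and $H=[-1,1]$, Proposition~\ref{prop:exact} gives
\begin{align*}
e_t=\frac{M^2}{t-1}>\frac{M^2}{t}\qquad\text{for every }t\ge2 .
\end{align*}
So \eqref{eq:claim} fails, and the bound $e_{t+1}\le M^2/t$ is attained. The faulty step in \cite{SEP15} is the assertion $w-\phi(X)\in H$, made just after the proof of Theorem~1. Here $g_2=X_1-X_2$ has modulus $2$ with probability $1/2$.

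\item \emph{The Gaussian kernel is affected too.} If $k(x,x)=1$ for all $x$ and $H$ is the unit ball, then $\sigma^2=1-\norm{\mu}^2$. By Proposition~\ref{prop:exact}, inequality \eqref{eq:claim} with $M=1$ holds at a given $t\ge2$ if and only if $t\norm{\mu}^2\ge1$.

\item \emph{Property \eqref{eq:proj} cannot be omitted.} In the first example take the closed, bounded, nonconvex set $H=\{-1,0,1\}$. The kernel and gradient bounds both hold with $M=2$. With probability $1/16$ we have $X_1=\dots=X_4=1$, and then $w_5=1$. If $t\ge5$ and $w_t=1$, then $w_t-g_t/t\ge1-2/t>1/2$, which is projected back to $1$. Hence $e_t\ge1/16$ for all $t\ge5$.
\end{itemize}

\subsection{Discussion}\label{sec:discussion}

We know of two earlier routes to a bound like \eqref{eq:claim}. The first is that of \cite{NJLS09,RSS12}, on which \cite{SEP15} depends. It uses strong convexity and a gradient bound at every step to reach
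\begin{align*}
e_{t+1}\le\Big(1-\frac2t\Big)e_t+\frac{M^2}{t^2},
\end{align*}
and then verifies a guessed solution by induction. The start of the induction requires its own argument, because $e_1$ must be bounded and the factor $1-2/t$ is negative at $t=1$. The telescoping proof of \cite{LSB12} avoids this, but it changes the step sizes and yields the constant $4M^2$. Inequality \eqref{eq:step} has a constant increment and starts from zero. There is no solution to guess, no initial error to estimate and no loss in the constant.

The second route, the shorter of the two, shows that the projection is inactive, identifies the iterate with a sample mean \cite{TC23}, and expands its risk as a double sum \cite{MSFGS16}. It proves (a) in the setting of Proposition~\ref{prop:exact}, but does not apply once the projection acts. The single line \eqref{eq:step} replaces these three steps and covers every admissible $H$.

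\section{Conclusion}

The convergence theorem for constant time EXPoSE follows from two facts: the projection does not increase the distance to $\mu$, and independent centered noise adds its variance to a second moment. They give the bound $M^2/t$ for $w_t$ under the gradient bound, and for the returned model $w_{t+1}$ under the kernel bound alone. On the ball the argument loses nothing, and the mean squared error after $T$ updates is exactly $\sigma^2/T$.

\end{document}
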